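# AN ELEMENTARY PROOF, WITH A CORRECTION, FOR CONSTANT AND LINEAR SPLINE CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One short argument is given for the exact constant spline band and the conservative linear spline band of Wang and Yang. It conditions on the design and estimates one tail probability in each knot interval, without strong approximation. Under the original assumptions (continuous positive design density and variance, $2+\delta$ conditional moments with $\delta>1/p$, and mesh $h\asymp n^{-1/(2p+1)}$ for spline order $p=1,2$), the bands have the stated levels for the conditional mean of the estimator. For the regression function $m\in C^p$ itself, the original statements need correction: at that mesh the coverage tends to zero unless $m$ is a polynomial of degree less than $p$. The stated levels are proved for every $m\in C^p$, under the same moment condition, once the mesh is refined by a logarithmic factor.

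*Key words and phrases:* B spline, Lindeberg replacement, moderate deviation, nonparametric regression, undersmoothing.

## 1 Introduction

A confidence band lets one judge a whole regression curve at once, and least squares splines are among the cheapest estimators on which to base one. Let $(X_i,Y_i,\varepsilon_i)$, $1\le i\le n$, be independent copies of $(X,Y,\varepsilon)$, where $X\in[a,b]$ and
$$Y=m(X)+\sigma(X)\varepsilon .$$
For this model Wang and Yang (2009), henceforth WY, proposed an asymptotically exact band based on constant splines and a conservative band based on linear splines. All references to WY are to their manuscript version, the one with the motorcycle data. We have not checked the wording of the journal version.

The usual proofs for such bands rest on a Gaussian coupling, in the tradition of Bickel and Rosenblatt (1973) and Härdle (1989). The early spline bands of Zhou, Shen and Wolfe (1998) assume normal errors instead. WY truncate the errors, apply the bivariate strong approximation of Tusnády (1977), and pass through four Gaussian processes, once for each spline order. Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cattaneo, Farrell and Feng (2020) treat far more general series estimators, again by coupling. The closest recent result is the undersmoothed histogram band of Neumeyer, Rabe and Trabs (2025). Their proof avoids approximating the whole process, but relies on the coupling theorem for suprema of Chernozhukov, Chetverikov and Kato (2014).

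In this paper we show that the two bands of WY need no coupling. Given the design, the noise on one knot interval is governed by a sum of independent vectors of dimension one or two. Taylor's formula gives the tail of that sum. A product over the intervals then yields the exact band, and a union bound yields the conservative one. The other tools are the Chebyshev and Cauchy–Schwarz inequalities, a geometric series, and the asymptotics of the normal tail.

**The two theorems of WY are false as stated.** With their number of knots, the bias has the same order as the standard error. In the last step of each proof the bias is multiplied by $(nh)^{-1/2}$, whereas standardization requires $(nh)^{1/2}$. We therefore prove their conclusions in every case in which they are true, prove that all other cases fail, and recover them for all $m\in C^p$ with slightly more knots. Their simplified standard errors also need a mild extra condition on the design density. Undersmoothing is a familiar remedy for bias; see Hall and Horowitz (2013).

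Several ideas are borrowed. The bias–noise decomposition and the chi-square union bound over knot intervals are those of WY. Conditioning on the design is used by Huang (2003) and by Cattaneo, Farrell and Feng (2020). The bounds on inverse Gram matrices go back to Ciesielski (1963) and Demko (1977). Our tail estimate is a moderate deviation result of classical type (Rubin and Sethuraman, 1965; Michel, 1976). We prove it by the method of Lindeberg (1922), which Eichelsbacher and Löwe (2017) apply to moderate deviations on the logarithmic scale. Feeding one normal approximation back into the replacement argument is familiar from inductive Berry–Esseen proofs, such as Bolthausen (1982). None of these results is assumed below.

Section 2 states the theorems, and Section 3 reduces them to one tail estimate. Section 4 treats the simplified standard errors, Section 5 gives two examples, and Section 6 concludes. The whole proof of the two band theorems is Section 3 together with Appendix A. Appendix B proves the complementary results.

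## 2 Main results

Fix $p\in\{1,2\}$ and $0<\alpha<1$. Put $h=(b-a)/(N+1)$ and $t_j=a+jh$. The *cells* are $J_j=[t_j,t_{j+1})$, $0\le j\le N$, with the last one closed. Let $B(x)=\{B_k(x)\}_{k=1-p}^N$ be the B-spline vector:
$$B_k=1_{J_k}\quad(p=1),\qquad B_k(x)=(1-|x-t_{k+1}|/h)_+\quad(p=2).$$
Its coordinates are nonnegative and sum to one, and only $p$ of them are active on each cell. In particular $1/2\le|B(x)|^2\le1$, where $|\cdot|$ is the Euclidean norm.

Let $\hat m_p$ be the least squares fit to the points $(X_i,Y_i)$ from the span of the $B_k$. Let $\tilde m_p$ be the fit to the points $(X_i,m(X_i))$. With probability tending to one both fits are unique, and $\tilde m_p$ is then the conditional mean of $\hat m_p$ given the design.

The assumptions of WY are these.

**(A1)** $m\in C^p[a,b]$.

**(A2)** The density $f$ of $X$ and the function $\sigma$ are continuous and positive on $[a,b]$, and $\sigma$ has bounded variation.

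**(A3)** $h\asymp n^{-1/(2p+1)}$.

**(A4)** $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)=1$ and $E(|\varepsilon|^{2+\delta}\mid X)\le M_\delta$, for constants $\delta>1/p$ and $M_\delta<\infty$.

Decreasing $\delta$ if necessary, we take $\delta\le2$ throughout. Since $\delta>1/p$ is equivalent to $1/(2p+1)<\delta/(2+\delta)$, Assumption (A3) is a special case of

**(A3′)** $N\to\infty$, and $N=O(n^\kappa)$ for some $\kappa<\delta/(2+\delta)$.

The bias condition missing from WY is

**(A5)** $\|m^{(p)}\|_\infty^2\,nh^{2p+1}\log N\to0$.

For a function $\phi$ write $\Gamma[\phi]=h^{-1}\int_a^b\phi(x)B(x)B(x)^T\,dx$. Set
$$G=\Gamma[f],\qquad H=\Gamma[\sigma^2f],\qquad \sigma_{n,p}^2(x)=\frac{B(x)^TG^{-1}HG^{-1}B(x)}{nh}.$$
This is the variance function (2.11) of WY in matrix form. With $\ell=\log(N+1)$, their critical values are
$$u_1=\sqrt{2\ell}-\frac{\log\{-\tfrac12\log(1-\alpha)\}+\tfrac12\log(4\pi\ell)}{\sqrt{2\ell}},\qquad u_2=\sqrt{2\ell-2\log\alpha}.$$
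The minus sign inside the first logarithm is taken from their proof. We say that the band *covers* a function $\mu$ if
$$|\hat m_p(x)-\mu(x)|\le u_p\,\sigma_{n,p}(x)\quad\text{for all }x\in[a,b].\tag{2.1}$$

**Theorem 1.** *Let $p=1$. Assume (A2), (A4), and either (A3) or (A3′). Then the probability that the band covers $\tilde m_1$ tends to $1-\alpha$. If (A1) and (A5) also hold, the probability that it covers $m$ tends to $1-\alpha$.*

**Theorem 2.** *Let $p=2$. Assume (A2), (A4), and either (A3) or (A3′). Then the probability that the band covers $\tilde m_2$ has lower limit at least $1-\alpha$. If (A1) and (A5) also hold, the same is true for $m$.*

For example, $N\asymp n^{1/(2p+1)}\log n$ satisfies (A3′) and (A5) for every $m\in C^p$ and every $\delta$ allowed in (A4). The correction thus costs no additional moments or smoothness. The next theorem shows that a correction is unavoidable.

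**Theorem 3.** *Assume (A1)–(A4), with $p=1$ or $2$.*

*(a) If $m^{(p)}\not\equiv0$, the probability that the band covers $m$ tends to $0$.*

*(b) If $u_p$ is replaced by $u_p+r_n$, where $r_n\to\infty$ however slowly, the probability of covering $m$ tends to $1$.*

Under (A3), condition (A5) says exactly that $m^{(p)}\equiv0$. Hence Theorems 1 and 2 contain every true instance of the assertions of WY about the band (2.1).

For comparison, in the present setting the histogram band of Neumeyer, Rabe and Trabs (2025) requires at least four moments and $nh^3\log^2n\to0$. Their theorem also allows multivariate designs and Hölder regression functions, which we do not treat.

## 3 Error decomposition

In this section we express the noise on each cell through one standardized sum. The letters $c,C$ denote positive constants that do not depend on $n$, on the cell, or on the realized design. We write $P_X$ for probability given $X_1,\dots,X_n$. Under $P_X$ the errors are independent and satisfy the moment conditions in (A4).

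Define
$$\hat G=\frac1{nh}\sum_iB(X_i)B(X_i)^T,\qquad \hat H=\frac1{nh}\sum_i\sigma^2(X_i)B(X_i)B(X_i)^T .$$
When $\hat G$ is invertible, the normal equations give $\hat m_p=\tilde m_p+\tilde\varepsilon_p$, where
$$\tilde\varepsilon_p(x)=\frac{B(x)^T}{\sqrt{nh}}\sum_iq_i\varepsilon_i,\qquad q_i=\frac{\sigma(X_i)}{\sqrt{nh}}\,\hat G^{-1}B(X_i).\tag{3.1}$$
Put $\Lambda=\sum_iq_iq_i^T=\hat G^{-1}\hat H\hat G^{-1}$. The conditional variance of $\tilde\varepsilon_p(x)$ is $s_n^2(x)=B(x)^T\Lambda B(x)/(nh)$.

**Lemma 3.1.** *Under (A2) and (A3′) there are events $\Omega_n$, determined by the design, with $P(\Omega_n)\to1$, on which the following hold for large $n$.*

*(a) Each $A\in\{\Gamma[1],G,H,\hat G,\hat H\}$ has row sums at most $C$ and eigenvalues in $[c,C]$, and $|(A^{-1})_{kl}|\le C(2/3)^{|k-l|}$.*

*(b) Uniformly in $x$, $\sigma_{n,p}(x)\asymp(nh)^{-1/2}$ and $s_n(x)/\sigma_{n,p}(x)=1+O(\ell^{-2})$.*

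*(c) If (A1) holds, then $\|\tilde m_p-m\|_\infty\le C\|m^{(p)}\|_\infty h^p$.*

From now on the design lies in $\Omega_n$, and all estimates are uniform over such designs. Let $\Pi_j$ be the matrix that selects the $p$ coordinates active on $J_j$. Define
$$\Lambda_j=\Pi_j\Lambda\Pi_j^T,\qquad v_{ij}=\Lambda_j^{-1/2}\Pi_jq_i,\qquad Z_j=\sum_iv_{ij}\varepsilon_i\in\mathbb R^p .$$
The eigenvalues of $\Lambda$, and hence those of $\Lambda_j$, lie in $[c,C]$. Therefore
$$\sum_iv_{ij}v_{ij}^T=I_p,\qquad |v_{ij}|\le C(nh)^{-1/2}.\tag{3.2}$$
For $x\in J_j$, the ratio $\tilde\varepsilon_p(x)/s_n(x)$ is the inner product of $Z_j$ with the unit vector in the direction of $\Lambda_j^{1/2}\Pi_jB(x)$. Thus
$$\sup_{x\in J_j}\frac{|\tilde\varepsilon_p(x)|}{s_n(x)}\le|Z_j|.\tag{3.3}$$
For $p=1$ this is an equality. In that case $\hat G$ is diagonal, so $Z_j$ involves only the observations in $J_j$, and $Z_0,\dots,Z_N$ are independent under $P_X$.

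It remains to find the tail of a single $Z_j$. Let $Q_d(u)=P(\chi_d^2>u^2)$. As $u\to\infty$,
$$Q_1(u)\sim\sqrt{2/\pi}\,u^{-1}e^{-u^2/2},\qquad Q_2(u)=e^{-u^2/2},\qquad Q_d\{u+o(1/u)\}\sim Q_d(u).\tag{3.4}$$

**Lemma 3.2.** *Fix $d\in\{1,2\}$, $0<\delta\le2$ and $M<\infty$. Let $e_1,\dots,e_n$ be independent, with mean $0$, variance $1$ and $E|e_i|^{2+\delta}\le M$. Let $S=\sum_iv_ie_i$, where the nonrandom vectors $v_i\in\mathbb R^d$ satisfy $\sum_iv_iv_i^T=I_d$ and $|v_i|\le w$. If $u\to\infty$ and $u^{12}w^\delta=o\{Q_d(u)\}$, then, uniformly over all such sums,*
$$P(|S|>u)\sim Q_d(u).$$
*For $d=1$ one also has $P(S>u)\sim Q_1(u)/2$.*

**Proposition 3.1.** *Assume (A2), (A3′) and (A4). If $u\sim\sqrt{2\ell}$, then $P_X(|Z_j|>u)\sim Q_p(u)$, uniformly in $j$ and on $\Omega_n$.*

## 4 Implementation

WY also state that $\sigma_{n,p}$ may be replaced by simpler expressions. The first is
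$$\tau_n^2(x)=\frac{\sigma^2(x)}{f(x)\,nh}\,B(x)^T\Gamma[1]^{-1}B(x).$$
For $p=1$ this is $\sigma^2(x)/\{f(x)nh\}$. For $p=2$ the quadratic form equals $\frac32\Delta^T(x)\Xi_{j(x)}\Delta(x)$ in their notation.

The second expression, $\tau_n^*$, uses $\Gamma^*$ in place of $\Gamma[1]$, where
$$\Gamma^*_{kl}=G_{kl}\left\{\frac{\Gamma[1]_{kk}\,\Gamma[1]_{ll}}{G_{kk}\,G_{ll}}\right\}^{1/2}.$$
For $p=2$ its quadratic form is their $\frac32\Delta^T(x)S_{j(x)}\Delta(x)$. In both cases the form enters the standard error through its square root, as in their (4.10).

Let $\omega(f,h)$ be the modulus of continuity of $f$.

**Proposition 4.1.** *Under (A2) and (A3′), the ratios $\tau_n/\sigma_{n,p}$ and $\tau_n^*/\sigma_{n,p}$ tend to $1$ uniformly. If moreover*
$$\omega(f,h)\log N\to0,\tag{4.1}$$
*then Theorems 1 and 2 hold with $\tau_n$ or $\tau_n^*$ in place of $\sigma_{n,p}$.*

Every Hölder continuous density satisfies (4.1). This proposition is the only place where the bounded variation of $\sigma$ is used.

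## 5 Examples

### 5.1 A straight line

Let $p=1$, let $X$ be uniform on $[0,1]$, and take $m(x)=x$, $\sigma\equiv1$ and $n=(N+1)^3$. Then $\sigma_{n,1}=h$. The band is constant on each cell, while $m$ rises by $h$ across it. The bias therefore uses up half a standard error of the half-width. The band tolerates only changes of size $o(1/u_1)$ in its critical value without a change of level, and Theorem 3(a) shows that here the coverage tends to zero.

### 5.2 A rough design density

Condition (4.1) cannot simply be dropped, even when there is no bias. On $[0,1]$ take $m\equiv0$, $\sigma\equiv1$, standard normal errors independent of $X$, and $N+1=\lfloor n^{1/(2p+1)}\rfloor$. Let
$$f(x)=1+\sum_{k\ge1}4^{-k}\cos(2\pi\nu_kx),\qquad \nu_k=2^{8^k}.$$
This is a continuous density with $f\ge2/3$, so (A1)–(A5) hold. Nevertheless, for $p=1$ and $p=2$, the bands built from $\tau_n$ or $\tau_n^*$ have coverage tending to zero along $n=\nu_k^{(2p+1)/2}$. The proof is in Section B.4.

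## 6 Conclusions

Both bands follow from the single estimate $P_X(|Z_j|>u)\sim Q_p(u)$. This also explains the moment condition of WY. Up to logarithms, the additive error in one cell is $(nh)^{-\delta/2}$, which is of order $N^{-p\delta}$ under (A3). Its sum over the $N+1$ cells is negligible when $\delta>1/p$.

The same estimate shows why bias and standard errors need care. The critical value is stable under perturbations of size $o\{(\log N)^{-1/2}\}$, and conditions (A5) and (4.1) keep the two sources of error within that size.

## APPENDIX A: PROOF OF THEOREMS 1 AND 2

### A.1 Preliminaries

**Proof of Lemma 3.1.** The matrices $\hat G-G$ and $\hat H-H$ have $O(N)$ nonzero entries, each with mean zero and variance at most $C/(nh)$. Let $\Omega_n$ be the event that all these entries are at most $\ell^{-2}$ in absolute value. Since $\kappa<1/2$, Chebyshev's inequality gives $P(\Omega_n^c)\le CN^2\ell^4/n\to0$.

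(a) For $p=1$, $\Gamma[1]$ is the identity. For $p=2$ it is tridiagonal, with diagonal $(\frac13,\frac23,\dots,\frac23,\frac13)$ and neighbouring entries $\frac16$. In either case, the off-diagonal sum in each row is at most half the diagonal entry.

By uniform continuity, row $k$ of $G$ is $f(t_{k+1})$ times row $k$ of $\Gamma[1]$, up to a uniform $o(1)$. The same holds for $H$ with $\sigma^2f$, and on $\Omega_n$ for $\hat G$ and $\hat H$. So for large $n$ each of the five matrices has the form $A=D(I-F)$. Here $D$ is diagonal with entries in $[c,C]$, and $F$ is tridiagonal with absolute row sums at most $2/3$.

Now $A^{-1}=\sum_{r\ge0}F^rD^{-1}$, and $(F^r)_{kl}=0$ for $r<|k-l|$. This gives the bound on $(A^{-1})_{kl}$. Both $A$ and $A^{-1}$ thus have bounded absolute row sums. As $A$ is positive semidefinite, its eigenvalues lie in $[c,C]$.

(b) The first claim follows from (a) and $1/2\le|B|^2\le1$. By (a) and the identity $\hat G^{-1}-G^{-1}=\hat G^{-1}(G-\hat G)G^{-1}$, the matrix $\Lambda-G^{-1}HG^{-1}$ has operator norm $O(\ell^{-2})$. This gives the second claim.

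(c) Let $m_h$ equal $m(t_j)$ on $J_j$ if $p=1$, and let it be the linear interpolant of $m$ at the knots if $p=2$. Then $\|m-m_h\|_\infty\le\|m^{(p)}\|_\infty h^p$. Least squares reproduces $m_h$, so
$$\tilde m_p(x)-m_h(x)=B(x)^T\hat G^{-1}\Big\{\frac1{nh}\sum_iB(X_i)(m-m_h)(X_i)\Big\}.$$
The number $(nh)^{-1}\sum_iB_k(X_i)$ is the $k$th row sum of $\hat G$. Hence each coordinate of the vector in braces is at most $C\|m-m_h\|_\infty$ in absolute value. The absolute row sums of $\hat G^{-1}$ are bounded, and (c) follows. ∎

**Proof of Lemma 3.2.** Write $Q=Q_d$, $\eta=u^{-2}$ and $\rho=\eta^{-3}w^{\delta/2}$. The hypothesis says that $\rho^2=o\{Q(u)\}$, and in particular $\rho\to0$. Since $\sum_i|v_i|^2=d$,
$$\sum_i|v_i|^{2+s}\le d\,w^s\qquad(s>0).\tag{A.1}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\ge1$ put $g_t(z)=\varphi\{(|z|-t)/\eta\}$. The derivatives of $g_t$ up to order three are bounded by $C\eta^{-3}$.

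Let $R_t(z,y)$ be $g_t(z+y)$ minus its second-order Taylor polynomial at $z$. Then
$$|R_t(z,y)|\le C\eta^{-3}\min(|y|^2,|y|^3)\le C\eta^{-3}|y|^{2+\delta/2}.\tag{A.2}$$
If $|z|\le t-\eta$, the Taylor polynomial vanishes, and $g_t(z+y)=0$ unless $|y|>\eta$. Hence we also have
$$|R_t(z,y)|\le C\eta^{-3}|y|^{2+\delta/2}\,1\{|z|>t-\eta\}+(|y|/\eta)^{2+\delta}.\tag{A.3}$$

Take independent standard normal variables $\xi_i$, independent of the $e_i$. Put
$$Z=\sum_iv_i\xi_i\sim N(0,I_d),\qquad T_i=\sum_{k<i}v_k\xi_k+\sum_{k>i}v_ke_k .$$
Replace the $e_i$ by the $\xi_i$ one at a time. The Taylor polynomials have equal expectations, because $T_i$ is independent of $(e_i,\xi_i)$ and the first two moments agree. Thus
$$Eg_t(S)-Eg_t(Z)=\sum_iE\{R_t(T_i,v_ie_i)-R_t(T_i,v_i\xi_i)\}.\tag{A.4}$$
By (A.1) and (A.2), the right side is $O(\rho)$.

The same replacement, with the same error $O(\rho)$, turns $T_i$ into a centred normal vector with covariance at most $I_d$. The norm of that vector is stochastically at most $|Z|$. For $t\in\{u-\eta,u\}$ it follows that
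$$P(|T_i|>t-\eta)\le Eg_{t-2\eta}(T_i)\le Q(u-3\eta)+C\rho .$$
Now estimate (A.4) again, this time by (A.3). Independence and (A.1) give
$$|Eg_t(S)-Eg_t(Z)|\le C\rho\{Q(u-3\eta)+\rho\}+C\eta^{-2-\delta}w^\delta=o\{Q(u)\},$$
where we used (3.4) and $\eta^{-2-\delta}w^\delta\le\rho^2$.

Since $Q(t+\eta)\le Eg_t(Z)\le Q(t)$, we obtain $Eg_t(S)\sim Q(u)$ for both values of $t$. The first claim follows from
$$Eg_u(S)\le P(|S|>u)\le Eg_{u-\eta}(S).$$
For the one-sided claim take $g_t(z)=\varphi\{(z-t)/\eta\}$. The same proof applies with $z,T_i,S$ in place of $|z|,|T_i|,|S|$ and with $Q=Q_1/2$. ∎

### A.2 Proof of Theorems 1 and 2

**Proof of Proposition 3.1.** By (3.2) we may take $w=C(nh)^{-1/2}$ in Lemma 3.2. By (A3′),
$$w^\delta\le C(N/n)^{\delta/2}\le CN^{-(1/\kappa-1)\delta/2},\qquad (1/\kappa-1)\delta/2>1.\tag{A.5}$$
On the other hand, $u^{-12}Q_p(u)=N^{-1+o(1)}$. So the lemma applies. ∎

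**Proof of Theorems 1 and 2.** Substituting the critical values in (3.4) gives
$$(N+1)Q_1(u_1)\to-\log(1-\alpha),\qquad (N+1)Q_2(u_2)=\alpha .$$
Let $U_n=\sup_x|\tilde\varepsilon_p(x)|/s_n(x)$, and let $u=u_p+o(1/u_p)$ be nonrandom. We use (3.3), (3.4) and Proposition 3.1. For $p=1$, independence gives
$$P_X(U_n\le u)=\prod_{j=0}^N\big[1-\{1+o(1)\}Q_1(u_1)\big]\to1-\alpha.\tag{A.6}$$
For $p=2$, the union bound gives
$$P_X(U_n>u)\le\{1+o(1)\}(N+1)Q_2(u_2)\to\alpha.\tag{A.7}$$

Let $\mu=\tilde m_p$, or let $\mu=m$ and assume (A1) and (A5). By Lemma 3.1(b) and (c), there is a nonrandom $\gamma_n=o(1/u_p)$ such that, for all $x$,
$$\frac{|\tilde m_p(x)-\mu(x)|}{s_n(x)}+u_p\left|\frac{\sigma_{n,p}(x)}{s_n(x)}-1\right|\le\gamma_n .$$
Hence, on $\Omega_n$,
$$\{U_n\le u_p-\gamma_n\}\subset\{\text{the band covers }\mu\}\subset\{U_n\le u_p+\gamma_n\}.$$
Apply (A.6) or (A.7), average over the design, and use $P(\Omega_n)\to1$. ∎

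## APPENDIX B: PROOF OF THE COMPLEMENTARY RESULTS

### B.1 Preliminaries

Both negative results rest on one lower bound for the noise.

**Lemma B.1.** *Assume (A2), (A3′) and (A4). For $j$ in a set of at least $cN$ indices, choose a point $x_j\in J_j$ and a sign $\theta_j\in\{-1,1\}$, depending only on the design. Put $W_j=\theta_j\tilde\varepsilon_p(x_j)/\sigma_{n,p}(x_j)$. Then, uniformly on $\Omega_n$,*
$$P_X\Big(\max_jW_j\le u_p-\ell^{-1/4}\Big)\to0 .$$

**Proof.** By (3.1) and Lemma 3.1, if $X_i\in J_l$, the coefficient of $\varepsilon_i$ in $W_j$ is at most $C(nh)^{-1/2}(2/3)^{|l-j|}$ in absolute value. Each cell contains at most $Cnh$ design points, because the row sums of $\hat G$ are bounded.

Let $W_j'$ retain only the terms with $|l-j|\le L=\lceil10\ell\rceil$. The conditional variance of $W_j-W_j'$ is at most $C(4/9)^L\le CN^{-8}$. By Chebyshev's inequality, $\max_j|W_j-W_j'|\le1/N$ with conditional probability tending to one. Also, the conditional standard deviation $s_j'$ of $W_j'$ is $1+O(\ell^{-2})$.

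Select $K\ge cN/\ell$ of the indices, more than $2L$ apart. The corresponding $W_j'$ are independent under $P_X$. Put $t=u_p-\frac12\ell^{-1/4}$. By (A.5) and the one-sided part of Lemma 3.2, $P_X(W_j'/s_j'>t)\sim Q_1(t)/2$.

Since $u_p=\sqrt{2\ell}+O(\ell^{-1/2}\log\ell)$, we have $t^2/2\le\ell-c\ell^{1/4}$ for large $n$. Therefore
$$KQ_1(t)\ge c\,\ell^{-3/2}\exp(c\ell^{1/4})\to\infty .$$
With conditional probability tending to one, some selected $j$ thus satisfies $W_j\ge ts_j'-1/N>u_p-\ell^{-1/4}$. ∎

### B.2 Proof of Theorem 3

(a) There is an interval on which $|m^{(p)}|\ge c$, and for large $n$ it contains at least $cN$ cells. On each such cell take the $p$th difference with step $h/3$, starting at $t_j$. This difference vanishes for $\tilde m_p$, and for $m$ it has absolute value at least $c(h/3)^p$. So at one of the $p+1$ points involved, say $x_j$,
$$|\tilde m_p(x_j)-m(x_j)|\ge c(h/6)^p\ge c'\sigma_{n,p}(x_j),$$
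where $c'>0$ and the last step uses (A3).

Let $\theta_j$ be the sign of $\tilde m_p(x_j)-m(x_j)$. If the band covers $m$, then $W_j\le u_p-c'$ for all these $j$. By Lemma B.1 this event has probability tending to zero.

(b) By Lemma 3.1 and (A3), on $\Omega_n$,
$$\sup_x\frac{|\hat m_p(x)-m(x)|}{\sigma_{n,p}(x)}\le\{1+O(\ell^{-2})\}U_n+C .$$
By (3.3) and Proposition 3.1, $P_X(U_n>u_p+1)\le\{1+o(1)\}(N+1)Q_p(u_p+1)\to0$. So the supremum is at most $u_p+C+2$ with probability tending to one. ∎

### B.3 Proof of Proposition 4.1

For continuous $\phi$ put $\omega_j(\phi)=\sum_l(2/3)^{|l-j|}\operatorname{osc}_{J_l}\phi$, where $\operatorname{osc}$ denotes supremum minus infimum. Fix $x\in J_j$ and let $y=\Gamma[1]^{-1}B(x)$.

For $v\in J_r$, Lemma 3.1(a) gives $|B(v)^Ty|\le C(2/3)^{|r-j|}$. Moreover, $|\phi(v)-\phi(x)|$ is at most the sum of the oscillations over the cells from $J_j$ to $J_r$. Summing the geometric series in $r$, we obtain
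$$\big|\Gamma[\phi]y-\phi(x)B(x)\big|\le\frac1h\int_a^b|\phi(v)-\phi(x)|\,|B(v)^Ty|\,dv\le C\omega_j(\phi).\tag{B.1}$$
Taking $\phi=f$ and $\phi=\sigma^2f$ gives, in Euclidean norm,
$$G^{-1}B(x)=\frac{y}{f(x)}+O\{\omega_j(f)\},\qquad Hy=\sigma^2(x)f(x)B(x)+O\{\omega_j(f)+\omega_j(\sigma)\}.$$
Substitute these in the definition of $\sigma_{n,p}^2$. Since $B(x)^Ty\ge c$ and $\omega_j(f)\le5\omega(f,h)$,
$$\sup_{x\in J_j}\left|\frac{\tau_n(x)}{\sigma_{n,p}(x)}-1\right|\le C\{\omega(f,h)+\omega_j(\sigma)\}.\tag{B.2}$$
The tridiagonal matrix $\Gamma^*-\Gamma[1]$ has entries $O\{\omega(f,h)\}$, so (B.2) also holds for $\tau_n^*$. As $\max_j\omega_j(\sigma)\le5\omega(\sigma,h)\to0$, the first claim follows.

The sum $\sum_j\omega_j(\sigma)$ is at most five times the total variation of $\sigma$. Hence only $O(N^{1/2})$ cells have $\omega_j(\sigma)>N^{-1/2}$. A failure of coverage on one of these cells requires $|Z_j|>\{1-o(1)\}u_p$. By Proposition 3.1, the total conditional probability of such a failure is at most $N^{-1/2+o(1)}$.

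On the remaining $\{1-o(1)\}(N+1)$ cells, the bound (B.2) is $o(1/\ell)$ by (4.1). The proof in Section A.2 therefore applies to the union of these cells, with the same limits in (A.6) and (A.7). ∎

### B.4 Proof of the claim in Section 5.2

Along the stated subsequence, $N+1=\nu_k^{1/2}$, $\nu_{k-1}=(N+1)^{1/4}$ and $4^{-k}\asymp\ell^{-2/3}$. Put
$$f_k(x)=1+\sum_{1\le r<k}4^{-r}\cos(2\pi\nu_rx).$$
Then $\omega(f_k,h)\le C\nu_{k-1}h=O(N^{-3/4})$. Integration by parts on each cell shows that the entries of $G-\Gamma[f_k]$ are $O\{1/(h\nu_k)\}=O(1/N)$.

Since $H=G$, inequality (B.1) with $\phi=f_k$ gives
$$nh\,\sigma_{n,p}^2(x)=B(x)^TG^{-1}B(x)=\frac{B(x)^T\Gamma[1]^{-1}B(x)}{f_k(x)}+O(N^{-3/4}).$$
The same estimates show that the entries of $\Gamma^*-\Gamma[1]$ are $O(N^{-3/4})$.

At each knot, $\nu_rt_j$ is an integer for all $r\ge k$, so $f(t_j)\ge f_k(t_j)+4^{-k}$. For large $k$, both $\tau_n(t_j)$ and $\tau_n^*(t_j)$ are therefore at most $(1-c\ell^{-2/3})\sigma_{n,p}(t_j)$. Coverage of $m\equiv0$ would force
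$$\max_{0\le j\le N}\frac{\tilde\varepsilon_p(t_j)}{\sigma_{n,p}(t_j)}\le u_p-c\,\ell^{-1/6}\le u_p-\ell^{-1/4}.$$
By Lemma B.1 the probability of this event tends to zero. ∎
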